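# A PRIORI SOLUTION HORIZONS AND THE STABILITY OF NEAR-OPTIMAL STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study discounted infinite horizon problems whose decisions lie in arbitrary compact metric spaces, assuming neither convexity nor uniqueness. A *rule* is a randomized solver which sees only an objective function and returns an ε-optimal strategy. For every strategy space, and every size of error in the objective up to ε, we determine within universal factors the least worst-case expected displacement of a rule's output. The answer is a truncated chaining functional with exponent 2/3. For small ε, this gives the best order of convergence of finite horizon solutions that rules can guarantee, and a necessary and sufficient condition for them to converge at the rate guaranteed for costs. It also gives upper and lower bounds on the shortest solution horizon that a rule can announce in advance with small risk. We conclude with an application to infinite programs.

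## KEY WORDS

Infinite horizon optimization, solution horizon, near-optimal solution, stability, generic chaining, exchangeable pair.

## CONTENTS

1. Introduction
2. Problems and Rules
3. The Size of the Strategy Space
4. Construction of Stable Rules
5. The Limits of Stability
6. Solution Horizons and Their Length
7. Application to Infinite Programs

## 1. Introduction

A planner who faces an unending sequence of decisions can solve only truncations of the problem. The hope is that the early decisions of the truncated solutions settle down as the horizon grows. A horizon beyond which they stay within δ of an infinite horizon solution is a *δ-solution horizon*. One wants to know whether such a horizon exists and how long it is.

Bean and Smith [2] and Bès and Sethi [3] studied existence for finite decision sets. Schochetman and Smith [12] allowed compact metric decision sets, and showed that an algorithm has solution horizons of all orders exactly when its finite horizon optima have a single accumulation point. They also pointed out that no general bound on the horizon was known in advance. Ryan and Bean [10] dealt with multiple optima by perturbing costs and accepting near-optimality. Ryan, Bean and Smith [11] broke ties under a reachability condition.

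The difficulty is that costs converge at a known rate, while minimizers do not depend continuously on costs. For convex problems, sets of ε-minimizers do depend on the objective in a Lipschitz manner (Attouch and Wets [1]). Without convexity one may randomize, as in the exponential mechanism of McSherry and Talwar [9] or the Lipschitz algorithms of Kumabe and Yoshida [7]. For a choice among $N$ equidistant points, Epasto, Mahdian, Mirrokni and Zampetakis [5] showed that the best Lipschitz constant has order $(\ln N)/\varepsilon$. To our knowledge, the answer was not known for general metric spaces.

Our goal is to find that answer for every compact space and to read off the length of solution horizons. Suppose the objective is known to within $t\varepsilon$, where $0<t\le1$. We prove (Theorem 5.5) that the least worst-case expected displacement of a randomized ε-optimal solution is, within universal factors,

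$$t\,\inf_{(\mathcal A_n)}\ \sup_{x}\Big(\sum_{n=0}^{\lceil\log_2(1/t)\rceil}\big(2^n\operatorname{diam}A_n(x)\big)^{2/3}\Big)^{3/2}.$$

The infimum is over successively finer partitions of the strategy space, beginning with the trivial one, into at most $2^{2^n}$ cells, and $A_n(x)$ is the cell containing $x$. Covering numbers alone do not determine the order of this quantity.

We work in the model of [12], whose assumptions we group as follows.

**A.** The $j$th decision lies in a compact metric space $(Y_j,\rho_j)$ with $\rho_j\le1$. The feasible strategies form a non-empty closed subset $X$ of $\prod_jY_j$.

**B.** Decision epochs start at time 0 and increase to infinity. Costs and revenues through any time depend only on the decisions taken by then.

**C.** Cumulative cost and cumulative revenue through time $s$ are non-negative, non-decreasing in $s$, continuous in the strategy, and at most $Be^{\gamma s}$, where $B>0$ and $\gamma\ge0$.

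**D.** Cash flows are discounted continuously at a rate $r>\gamma$.

Our horizons refer to ε-optimal strategies, and our lower bounds on horizons concern solvers which see only the objective function. Both restrictions are discussed in section 6. We make no claims about running time.

Section 2 defines rules. In section 3 we study the functional above and bound it in terms of trees. In section 4 we construct stable rules, and in section 5 we prove the matching lower bound. Section 6 treats convergence and solution horizons, and section 7 treats infinite programs.

## 2. Problems and Rules

Fix $X,B,\gamma,r$. A *problem* is a choice of epochs, costs and revenues satisfying Assumptions A through D. Let $C_T(x)$ be the discounted net cost of $x$ through time $T\le\infty$. By [12, Theorems 3.2, 4.3, 4.4], each $C_T$ is continuous on $X$ and

$$\|C_T-C_\infty\|\le a(T):=\frac{rB}{r-\gamma}\,e^{-(r-\gamma)T}.\tag{2.1}$$

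Throughout, $\|\cdot\|$ is the supremum norm and $K$ is a universal constant which may change from line to line.

Let $\varepsilon>0$. An *ε-rule* assigns to each continuous $f:X\to\mathbb R$ a random strategy $x_f$ such that

$$f(x_f)\le\min f+\varepsilon\quad\text{almost surely.}$$

All the $x_f$ are defined on one probability space, whose outcome we call the *seed*. Applied to a problem, the rule gives the solutions $x(T)=x_{C_T}$ for $T\le\infty$.

To compare strategies, fix a continuous pseudometric $d$ on $X$, not identically zero. The main examples are

$$\rho(x,y)=\sum_j2^{-j}\rho_j(x_j,y_j),\qquad d_k(x,y)=\max_{j\le k}\rho_j(x_j,y_j).$$

Let $N(\delta)$ be the largest number of strategies whose mutual $d$-distances all exceed $\delta$. A *discrepancy* $c$ is either $d$ itself or the indicator $c_\delta$ of $\{d>\delta\}$. For $A\subseteq X$, write $\Delta(A)=\sup_{x,y\in A}c(x,y)$.

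The *optimal modulus of stability* is

$$\omega(t)=\inf_{\varepsilon\text{-rules}}\ \sup_{\|f-g\|\le t\varepsilon}\ \mathbb E\,d(x_f,x_g),\qquad 0<t\le1.$$

By scaling, it does not depend on ε. We put $m(t)=\lceil\log_2(1/t)\rceil$, so that $2^{-m(t)}\le t\le2^{1-m(t)}$.

## 3. The Size of the Strategy Space

Following Talagrand [14], call a sequence of partitions $(\mathcal A_n)_{n\ge0}$ of $X$ *admissible* if $\mathcal A_0=\{X\}$, each partition refines the previous one, and $|\mathcal A_n|\le2^{2^n}$. For a discrepancy $c$, define

$$\Lambda_m(c)=\inf_{(\mathcal A_n)}\sup_{x\in X}\Big(\sum_{n=0}^m\big(2^n\Delta(A_n(x))\big)^{2/3}\Big)^{3/2}.$$

We write $\Lambda_m=\Lambda_m(d)$ and $\Lambda_\infty=\sup_m\Lambda_m$. Thus $\Lambda_m^{2/3}$ is a truncation of Talagrand's functional $\gamma_{3/2}(X,d^{2/3})$.

**Lemma 3.1.** Let $c=d$, and let $e_n\ge0$.

(i) If, for each $n$, $X$ can be partitioned into at most $2^{2^n}$ sets of diameter at most $e_n$, then
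$$\Lambda_m^{2/3}\le\Delta(X)^{2/3}+\sum_{n<m}(2^{n+1}e_n)^{2/3}.$$
In particular, $2^{-m}\Lambda_m\to0$.

(ii) Suppose a probability measure $\mu$ gives mass at most $2^{-2^{n+1}}$ to each closed set of diameter less than $e_n$, for every $n\le m$. Then
$$\Lambda_m^{2/3}\ge\tfrac12\sum_{n\le m}(2^ne_n)^{2/3}.$$

*Proof.* For (i), let $\mathcal A_n$ be the common refinement of the given partitions with indices below $n$. The last claim holds because compactness allows $e_n\to0$.

For (ii), take any admissible sequence. Let $W_n$ be the union of the closures of those cells of $\mathcal A_n$ with diameter less than $e_n$. Then $\mu(W_n)\le1/2$, and $\Delta(A_n(x))\ge e_n$ outside $W_n$. Now integrate $\sum_n(2^ne_n)^{2/3}1_{\{x\notin W_n\}}$. ∎

An *$m$-tree* for $c$ is a finite rooted tree whose leaves are points of $X$. Each internal node $v$ carries a *level* $n_v\in\{6,\dots,m\}$ and a *gap* $\delta_v>0$. With $k_v=2^{n_v}$, we require:

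(a) $v$ has $2^{k_v}$ children;

(b) $c(x,y)\ge\delta_v$ whenever the leaves $x,y$ descend from different children of $v$;

(c) if $w$ is an internal child of $v$, then $n_w>n_v$ and $\delta_w\le\delta_v/2$.

The *value* of the tree is the minimum over its branches of $\sum_v(k_v\delta_v)^{2/3}$. A single leaf has value 0. Let $S_m$ be the supremum of the values of $m$-trees for $d$. It is finite because $d$ is bounded.

**Theorem 3.2.** For $c=d$ and every $m\ge0$,
$$\Lambda_m^{2/3}\le K\big(S_m+\Delta(X)^{2/3}\big).$$

This is a truncated form of Talagrand's partition theorem. We prove it by the interpolation and contraction method of van Handel [15].

*Proof.* For $m<6$, trivial partitions suffice, so let $m\ge6$. In this proof, diameters $\operatorname{diam}$ and closed balls $B_\sigma(x,s)$ refer to the pseudometric $\sigma=d^{2/3}$. Put $\theta_n=2^{2n/3}$.

For $6\le n\le m+1$ and non-empty $H\subseteq X$, let $F_n(H)$ be the supremum of the values of $m$-trees with leaves in $H$ and all levels at least $n$. It is non-decreasing in $H$ and non-increasing in $n$.

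Suppose $6\le n\le m$, and let $x_i$ be $2^{2^n}$ points with mutual σ-distances exceeding $b>0$. Put $H_i=B_\sigma(x_i,b/8)$. Trees in the sets $H_i$ with levels above $n$ can be joined under a new root with level $n$ and gap $(b/2)^{3/2}$. Condition (c) holds because their own gaps are at most $(b/4)^{3/2}$. Hence

$$F_n\Big(\bigcup_iH_i\Big)\ge\theta_nb/2+\min_iF_{n+1}(H_i).\tag{3.1}$$

Define

$$U_n(x)=\sup_{s\ge0}\big[F_n(B_\sigma(x,s))-\theta_ns/64\big],\qquad D_n(x)=\frac{U_n(x)-U_{n+1}(x)}{\theta_n}.$$

Then $D_n\ge0$ and $\sum_{n=6}^m\theta_nD_n(x)\le S_m$. Since $\theta_{n+1}-\theta_n\ge\theta_n/2$, every $s\ge0$ satisfies

$$F_{n+1}(B_\sigma(x,s))-\theta_{n+1}s/64\le U_{n+1}(x)+\theta_n\big(D_n(x)-s/128\big).$$

So if $b>1024D_n(x)$, the supremum defining $U_{n+1}(x)$ may be restricted to $s\le b/8$. In that case

$$F_{n+1}(B_\sigma(x,b/8))\ge U_{n+1}(x).\tag{3.2}$$

*Claim.* Suppose $b\ge\operatorname{diam}(A)/8$ and $b>1024D_n(x)$ for all $x\in A$. Then $A$ can be partitioned into at most $2^{2^n}$ sets of diameter at most $2b$.

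Otherwise $A$ contains $2^{2^n}$ points $x_i$ with mutual distances exceeding $b$. Let $x$ be one of them at which $U_{n+1}$ is least. All the $H_i$ lie in $B_\sigma(x,2\operatorname{diam}A)$, so (3.1) and (3.2) give

$$U_n(x)\ge\theta_nb/2+U_{n+1}(x)-\theta_n\operatorname{diam}(A)/32.$$

Thus $D_n(x)\ge b/4$. This contradiction proves the claim.

Put $R=S_m+\operatorname{diam}X$, and let $\mathcal P_n=\{X\}$ for $n\le6$. Given $\mathcal P_n$ with $6\le n\le m$, split each cell $P$ according to which interval $[i2^{-n}R,(i+1)2^{-n}R)$, $0\le i<2^n$, contains $D_n(x)$. Apply the claim to the $i$th piece with

$$b=\operatorname{diam}(P)/8+1024(i+1)2^{-n}R.$$

This produces a partition $\mathcal P_{n+1}$ satisfying

$$\operatorname{diam}P_{n+1}(x)\le\tfrac14\operatorname{diam}P_n(x)+2048\big(D_n(x)+2^{-n}R\big).$$

Multiply by $\theta_{n+1}\le2\theta_n$, sum over $n$, and absorb the first term on the right. We obtain $\sum_{n\le m}\theta_n\operatorname{diam}P_n(x)\le KR$.

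By induction, $|\mathcal P_n|\le2^{2^{n+1}}$. Hence $\mathcal A_0=\{X\}$, $\mathcal A_n=\mathcal P_{n-1}$ for $1\le n\le m$, continued by repetition, is admissible. It gives the stated bound. ∎

## 4. Construction of Stable Rules

Our rule descends through the cells of an admissible sequence, choosing each cell by a soft minimum with its own temperature. This is the nested logit model [8]; related entropic regularization on trees appears in Coester and Lee [4]. We discard very unlikely choices so that the output is always ε-optimal. Different objectives are coupled by the sampling device of Kleinberg and Tardos [6].

**Proposition 4.1.** Let $(\mathcal A_n)$ be admissible and let $M\ge0$ be an integer. Give each cell $A$ of each level $n<M$ a temperature $\ell_A>0$, in such a way that

$$\sum_{n<M}2^n\ell_{A_n(x)}\le\varepsilon/4,\qquad x\in X.$$

Then there is an ε-rule such that, for all $f,g$ and all integers $0\le m\le M$,

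$$\mathbb E\,c(x_f,x_g)\le4\|f-g\|\sup_x\Big(\sum_{n<m}\frac{\Delta(A_n(x))^2}{\ell_{A_n(x)}^2}\Big)^{1/2}+\max_{A\in\mathcal A_m}\Delta(A).\tag{4.1}$$

The same holds for $M=\infty$, provided $c=d$ and $\max_{A\in\mathcal A_n}\Delta(A)\to0$.

*Proof.* We regard the cells as the nodes of a tree, with cells of different levels counted as different nodes. First let $M<\infty$.

*The rule.* Put $V_A=\inf_Af$ for $A\in\mathcal A_M$. For a cell $A$ of level $n<M$ with children $A'$, define

$$V_A=-\ell_A\ln\sum_{A'}e^{-V_{A'}/\ell_A},\qquad p(A'|A)=e^{(V_A-V_{A'})/\ell_A},$$

$$w(A'|A)=\big(p(A'|A)-2^{-2^{n+2}}\big)^+.$$

There are at most $2^{2^{n+1}}$ children, so $\sum_{A'}w(A'|A)\ge1-\zeta_n$, where $\zeta_n=2^{-2^{n+1}}$. Note that $\prod_n(1-\zeta_n)\ge1/2$.

The seed supplies, independently for each $A$, an i.i.d. sequence of trials. A trial consists of a uniformly chosen child $A'$ and an independent uniform number in $[0,1]$. It is *accepted* if the number is less than $w(A'|A)$. Starting at $X$, we move from each cell to the child named in its first accepted trial. On reaching $A\in\mathcal A_M$, we output a point of $A$, fixed in advance for this $f$, at which $f\le V_A+\varepsilon/4$.

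*Tolerance.* We have $V_X\le\min f$. A move from level $n$ has $p>2^{-2^{n+2}}$, so it raises $V$ by $\ell_A\ln(1/p)\le3\cdot2^n\ell_A$. The total rise is at most $3\varepsilon/4$, and the output is ε-optimal.

*Coupling.* Let $P(A)$ be the probability that the Markov chain with transitions $p$ visits $A$. The rule moves to $A'$ with probability at most $p(A'|A)/(1-\zeta_n)$. It therefore visits $A$ with probability at most $2P(A)$.

Now take two systems of weights $w,\tilde w$, and consider the first trial at $A$ accepted by at least one of them. It is accepted by only one with probability

$$\frac{\sum_{A'}|w-\tilde w|}{\sum_{A'}\max(w,\tilde w)}\le2\sum_{A'}|p-\tilde p|.$$

The trials at $A$ are independent of those above it. So the two descents separate at $A$ with probability at most

$$4P(A)\sum_{A'}|p(A'|A)-\tilde p(A'|A)|.\tag{4.2}$$

For two cells of level $m$, let $D$ be 0 if they coincide, and otherwise the value of $\Delta$ at their last common ancestor. Then $D$ satisfies the triangle inequality. Moreover, $c(x_f,x_g)$ is at most the $D$-distance between the two cells visited at level $m$, plus the last term of (4.1).

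*Stability.* Interpolate linearly, with parameter $s\in[0,1]$, between the terminal values $(V_A)_{A\in\mathcal A_M}$ for $f$ and those for $g$. All $V_A$ and $p$ are smooth in $s$, and

$$\dot V_A=\sum_{A'}p(A'|A)\dot V_{A'},\qquad\dot p(A'|A)=p(A'|A)\frac{\dot V_A-\dot V_{A'}}{\ell_A}.$$

Subdivide $[0,1]$, apply (4.2) and the triangle inequality, and let the mesh tend to zero. This gives

$$\mathbb E\,D\le4\int_0^1\mathbb E_s\sum_{n<m}\frac{\Delta(A_n)}{\ell_{A_n}}\,|\dot V_{A_{n+1}}-\dot V_{A_n}|\,ds,$$

where $\mathbb E_s$ refers to the chain $(A_n)$ with transitions $p$ at parameter $s$. For this chain, $\dot V_{A_n}$ is a martingale bounded by $\|f-g\|$. Hence

$$\mathbb E_s\sum_{n<m}|\dot V_{A_{n+1}}-\dot V_{A_n}|^2\le\|f-g\|^2.$$

The Cauchy–Schwarz inequality now gives (4.1).

*Infinite depth.* Run the rules of all finite depths $M$ with the same seed, and call their outputs $x_f^M$. For fixed $A$, the value $V_A$ is non-increasing in $M$. It is bounded below by $\min f-\varepsilon/2$, because $V_A\ge\min_{A'}V_{A'}-2^{n+1}\ell_A$ at level $n$. So the weights converge.

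Almost surely, no trial's number equals its limiting weight. Then, for each $n$, the cell $A_n(x_f^M)$ is eventually constant in $M$, and $(x_f^M)$ is a $d$-Cauchy sequence. Let $x_f$ be a measurably chosen cluster point of it in the compact space $X$. It is ε-optimal, and $d(x_f^M,x_f)\to0$. Fatou's lemma gives (4.1). ∎

The loss of optimality is a sum along a branch, while the response to an error is the square root of a sum of squares. Balancing the two produces the exponent 2/3.

**Theorem 4.2.** Let $\varepsilon>0$.

(i) If $L>\Lambda_m(c)$, some ε-rule satisfies, for all $f,g$,
$$\mathbb E\,c(x_f,x_g)\le L\big(16\|f-g\|/\varepsilon+2^{-m}\big).$$

(ii) If $\Lambda_\infty<L<\infty$, some ε-rule satisfies, for all $f,g$,
$$\mathbb E\,d(x_f,x_g)\le16L\|f-g\|/\varepsilon.$$

(iii) There is always a single ε-rule such that, for all $0<t\le1$ and $\|f-g\|\le t\varepsilon$,
$$\mathbb E\,d(x_f,x_g)\le Kt\Lambda_{m(t)}\big(1+\ln(\Lambda_{m(t)}/\Lambda_0)\big)^2.$$

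*Proof.* (i) Choose an admissible sequence and positive numbers $z_A\ge(2^n\Delta(A))^{2/3}$, $A\in\mathcal A_n$, with $\sum_{n\le m}z_{A_n(x)}\le L^{2/3}$ for all $x$. Apply Proposition 4.1 with $M=m$ and

$$\ell_A=\frac{\varepsilon\,2^{-n}z_A}{4L^{2/3}}.$$

Then $\Delta(A)/\ell_A\le4L^{2/3}z_A^{1/2}/\varepsilon$, so the supremum in (4.1) is at most $4L/\varepsilon$. The last term is at most $2^{-m}L$.

(ii) Fix $L'\in(\Lambda_\infty,L)$. For each $m$, take an admissible sequence witnessing $\Lambda_m<L'$. Numbering its cells encodes it as a point of the compact space $\prod_{n,x}\{1,\dots,2^{2^n}\}$. Take a cluster point of these codes.

A failure of refinement, or of the bound on a sum, is witnessed by finitely many levels and points. The cluster point therefore defines an admissible sequence whose infinite sums are at most $L'^{2/3}$. Now argue as in (i) with $M=\infty$, and let $m\to\infty$ in (4.1).

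(iii) Define $j(n)\ge1$ by $2^{j(n)-1}\le\Lambda_n/\Lambda_0<2^{j(n)}$, and put $L_j=2^{j+1}\Lambda_0$. For each value $j$ taken by $j(\cdot)$, there is an admissible sequence $(\mathcal A^j_n)$ with

$$\sum_{n:\,j(n)=j}\big(2^n\Delta(A_n^j(x))\big)^{2/3}\le L_j^{2/3},\qquad x\in X.$$

If the value $j$ is taken infinitely often, this uses the argument in (ii).

Let $\mathcal A_0=\{X\}$, and let $\mathcal A_{n+1}$ be the common refinement of $\mathcal A_n$ and $\mathcal A_n^{j(n)}$. This sequence is admissible. Its cells of level $n+1$ have diameter at most $4\cdot2^{-n}\Lambda_n$, which tends to 0 by Lemma 3.1.

Give the root temperature $\varepsilon/40$. For $A\in\mathcal A_{n+1}$ and $j=j(n)$, put

$$\ell_A=\frac{\varepsilon}{40}\,2^{-n}\Big[j^{-2}\big(2^n\Delta(A)/L_j\big)^{2/3}+2^{-n}\Big].$$

These temperatures satisfy the hypothesis of Proposition 4.1 with $M=\infty$. In the sum in (4.1), the root contributes $(40\Lambda_0/\varepsilon)^2$, and the indices with $j(n)=j$ contribute at most $(40j^2L_j/\varepsilon)^2$. Apply (4.1) at level $m(t)+1$, sum over $j\le j(m(t))$, and use $L_{j(m)}\le4\Lambda_m$. ∎

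## 5. The Limits of Stability

A rule which is stable at one scale need not be continuous, so we cannot differentiate it. Instead we construct a random pair of nearby objectives whose law is symmetric under exchange, as in Stein's method [13]. We begin with one coordinate.

**Lemma 5.1.** Let $1\le k\le J$ be integers. There is an exchangeable pair $(Z,Z')$, taking finitely many values in $[0,2]$, such that $s=J(Z-Z')$ lies in $\{-1,0,1\}$ and

$$\mathbb P(Z\ge1)\ge2^{-k-1},\qquad\mathbb EZ\le\frac2k,\qquad\mathbb E[s\mid Z]=\frac k{8J}(Z-\mathbb EZ).$$

*Proof.* Put $q=2^{-k/J}$, so that $1-q\ge k/(2J)$. Let $\xi$ have law $\pi(j)\propto q^j$ on $\{0,\dots,2J-1\}$. Then

$$\mathbb P(\xi\ge J)=\frac{q^J}{1+q^J}\ge2^{-k-1},\qquad\mathbb E\xi\le\frac1{1-q}\le\frac{2J}k.$$

Let $G(j)=\sum_{i\ge j}(i-\mathbb E\xi)\pi(i)$. Then $G\ge0$ and $G(0)=G(2J)=0$. Both $G(j)$ and $G(j+1)$ are at most $2J\pi(j)/(1-q)\le4J^2\pi(j)/k$.

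Given $\xi=j$, let $\xi'$ equal $j-1$ or $j+1$ with respective probabilities

$$\frac{kG(j)}{8J^2\pi(j)},\qquad\frac{kG(j+1)}{8J^2\pi(j)},$$

and let $\xi'=j$ otherwise. Each of these probabilities is at most $1/2$. The outcomes $(j,j+1)$ and $(j+1,j)$ are equally likely, and $\mathbb E[\xi-\xi'\mid\xi]=k(\xi-\mathbb E\xi)/(8J^2)$. Take $Z=\xi/J$ and $Z'=\xi'/J$. ∎

Let $F\subseteq X$ be finite. A *selector* on $F$ assigns to each reward $u:F\to[0,18\varepsilon]$ a random point $y_u\in F$ with $u(y_u)\ge\max u-\varepsilon$, all on one probability space.

**Proposition 5.2.** Let $F$ be the set of leaves of an $m$-tree for $c$ with value $S>0$, and let $0<t\le2^{1-m}$. For every selector on $F$ there are rewards $u,u^*$ with

$$\|u-u^*\|\le t\varepsilon,\qquad\mathbb E\,c(y_u,y_{u^*})\ge tS^{3/2}/K.$$

*Proof.* By rescaling the rewards, we may assume $\varepsilon=S/9$. Put $\tau=t/36$. Along any branch, $\sum k_v\le2^{m+1}\le1/(9\tau)$.

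*Step 1: weights.* Working down from the root, let $\alpha_v$ be the smaller of $(k_v\delta_v)^{2/3}$ and $S$ minus the weights already assigned above $v$. The weights on each branch then sum to $S$.

Call $v$ *heavy* if $\alpha_v\ge S\tau^2k_v^2$. The other nodes on a branch have total weight at most $S/81$. In particular, the heavy weights on each branch sum to at least $2S/3$.

For heavy $v$, put $J_v=\lceil\tau^{-1}\sqrt{\alpha_v/S}\,\rceil$ and $b_v=\alpha_v/J_v$. Then

$$k_v\le J_v\le2\tau^{-1}\sqrt{\alpha_v/S},\qquad b_v\le\tau\sqrt{\alpha_vS}\le\tau S.$$

From now on, an *edge* means an edge from a heavy node $v$ to one of its children. It inherits the parameters $\alpha,k,\delta,J,b$ of $v$. We write $e\in x$ if $e$ lies on the branch to the leaf $x$. For every leaf,

$$\sum_{e\in x}b_e^2\le\tau^2S^2,\qquad\sum_{e\in x}b_e\frac{k_e}{4J_e}\le\frac{S\tau^2}4\sum_{e\in x}k_e\le\tau S.\tag{5.1}$$

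*Step 2: the first reward.* Independently for each edge, take $(Z_e,Z'_e)$ and $s_e$ from Lemma 5.1 with parameters $k_e,J_e$. Put

$$u(x)=\sum_{e\in x}\alpha_eZ_e\in[0,18\varepsilon].$$

Descend from the root, following the largest $Z_e$ at each heavy node and a fixed child elsewhere. At a heavy node, the largest $Z_e$ is at least 1 with probability at least $1-e^{-1/2}>1/3$, independently of how the node was reached. Therefore

$$\mathbb E\max u\ge\frac13\cdot\frac{2S}3=2\varepsilon.\tag{5.2}$$

*Step 3: the second reward.* Replacing every $Z_e$ by $Z'_e$ could change $u$ too much at some leaves. We therefore stop the replacement on a branch as soon as its effect becomes large.

Call $e$ *open* if all partial sums of $b_{e'}s_{e'}$, taken from the root over edges strictly above $e$, have absolute value at most $3\tau S$. Put $Z_e^*=Z'_e$ if $e$ is open, and $Z_e^*=Z_e$ otherwise. Let $u^*(x)=\sum_{e\in x}\alpha_eZ^*_e$. The open edges form an initial segment of each branch, so

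$$\|u-u^*\|\le3\tau S+\max_eb_e\le4\tau S=t\varepsilon.$$

The pair of arrays $(Z,Z^*)$ is exchangeable. Indeed, $e$ is open exactly when the partial sums of $\alpha_{e'}(Z_{e'}-Z^*_{e'})$ above $e$ all have absolute value at most $3\tau S$. This condition is unchanged by swapping the arrays. Given the pairs of smaller depth, the pairs $(Z_e,Z^*_e)$ of a given depth are independent. Each has the law of $(Z_e,Z'_e)$ or of $(Z_e,Z_e)$, according as the condition holds or fails. So the probability of any outcome is a product of factors, each invariant under the swap.

Given the whole array $Z$, the $s_e$ are independent, with variances at most 1 and means at most $k_e/(4J_e)$ in absolute value. By (5.1) and Kolmogorov's maximal inequality,

$$p_e:=\mathbb P(e\text{ is open}\mid Z)\ge1-\frac{\tau^2S^2}{(2\tau S)^2}=\frac34.\tag{5.3}$$

*Step 4: a function that detects the displacement.* Put $\lambda=\tau\sqrt S/64$ and $h_e=8\lambda\alpha_eJ_e/k_e$. Then $h_e\le\alpha_e^{3/2}/(4k_e)\le\delta_e/4$. Define

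$$\varphi(x)=\sum_{e\in x}h_eJ_e(Z_e-Z_e^*).$$

Each term has absolute value at most $\delta_e/4$. If two branches separate at $v$, the gaps from $v$ downward sum to at most $2\delta_v$ on each. Hence

$$\varphi(x)-\varphi(y)\le c(x,y),\qquad x,y\in F.\tag{5.4}$$

Given $Z$, the openness of $e$ is independent of $s_e$. We also have $\mathbb EZ_e\le1/32$, since $k_e\ge64$. So Lemma 5.1 and (5.3) give, for every leaf $x$,

$$\mathbb E[\varphi(x)\mid Z]=\lambda\sum_{e\in x}\alpha_ep_e(Z_e-\mathbb EZ_e)\ge\lambda\Big(\frac34u(x)-\frac S{32}\Big).\tag{5.5}$$

*Step 5: conclusion.* Take the selector's seed independent of the arrays. Then $y_u$ depends only on $Z$ and the seed, and $\mathbb E\,u(y_u)\ge\varepsilon=S/9$ by (5.2). Thus (5.5) gives

$$\mathbb E\,\varphi(y_u)\ge\lambda\Big(\frac S{12}-\frac S{32}\Big)\ge\frac{\lambda S}{20}.$$

Swapping the arrays exchanges $u$ with $u^*$ and changes the sign of $\varphi$. Hence $\mathbb E\,\varphi(y_{u^*})=-\mathbb E\,\varphi(y_u)$. By (5.4),

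$$\mathbb E\,c(y_u,y_{u^*})\ge\frac{\lambda S}{10}=\frac{tS^{3/2}}{23040}.$$

Some outcome of $(Z,Z^*)$ attains at least this average. ∎

**Lemma 5.3.** Let $F$ have two points and let $0<t\le1$. For every selector on $F$ there are rewards with $\|u-u^*\|\le t\varepsilon$ and $\mathbb P(y_u\ne y_{u^*})\ge t/3$.

*Proof.* Pass from the reward $(0,2\varepsilon)$ to $(2\varepsilon,0)$ in $\lceil2/t\rceil\le3/t$ equal steps. The selections at the two ends differ with probability 1. ∎

Call $f$ a *test objective* if it is continuous, takes values in $[0,20\varepsilon]$, and depends on finitely many decisions.

**Theorem 5.4.** Fix an ε-rule and $0<t\le1$. Each of the following holds for some test objectives $f,g$ with $\|f-g\|\le t\varepsilon$.

(i) $\mathbb E\,d(x_f,x_g)\ge t\Lambda_m/K$, for any given $m$ with $t\le2^{1-m}$.

(ii) $\mathbb P(d(x_f,x_g)>\delta)\ge\min\{1,t\ln N(\delta)\}/K$, for any given $\delta>0$.

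*Proof.* Let $F\subseteq X$ be finite, with $c>0$ on distinct pairs. Choose $k$ large and $s>0$ small, so that the neighborhoods $W_y=\{x:d_k(x,y)<s\}$, $y\in F$, are disjoint and satisfy $c(x,x')\ge c(y,y')/2$ on $W_y\times W_{y'}$. For a reward $u$, put

$$f_u(x)=20\varepsilon-\sum_{y\in F}\big(1-d_k(x,y)/s\big)^+\,\big(u(y)+2\varepsilon\big).$$

This is a test objective, and $\|f_u-f_{u^*}\|=\|u-u^*\|$. Each ε-minimizer of $f_u$ lies in some $W_y$ with $u(y)\ge\max u-\varepsilon$. So the rule induces a selector on $F$. Lower bounds for this selector pass to the rule with the loss of a factor 2.

For (i), Theorem 3.2 gives $\Lambda_m\le K\max\{S_m^{3/2},\Delta(X)\}$. If the first term is larger, apply Proposition 5.2 to a tree of value at least $S_m/2$. Otherwise apply Lemma 5.3 to two points at distance $\Delta(X)$.

For (ii), we may assume $N(\delta)\ge2$. Let $n$ be the largest integer with $2^n\le\min\{\log_2N(\delta),1/t\}$. If $n\ge6$, take $2^{2^n}$ points with mutual distances exceeding δ. They are the leaves of an $n$-tree for $c_\delta$ with one internal node and gap 1. Its value is $2^{2n/3}$, so Proposition 5.2 gives the bound $t2^n/K$. If $n<6$, Lemma 5.3 suffices. ∎

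We now have our main result.

**Theorem 5.5 (Optimal Stability).** For every compact strategy space $X$, every continuous pseudometric $d$ and every $0<t\le1$,

$$\frac1K\,t\,\Lambda_{m(t)}\le\omega(t)\le17\,t\,\Lambda_{m(t)}.$$

An ε-rule satisfying $\mathbb E\,d(x_f,x_g)\le L\|f-g\|/\varepsilon$ for all $f,g$ exists for some finite $L$ if and only if $\Lambda_\infty<\infty$. The infimum of such $L$ lies between $\Lambda_\infty/K$ and $16\Lambda_\infty$.

*Proof.* Combine Theorem 4.2(i),(ii) with Theorem 5.4(i). ∎

## 6. Solution Horizons and Their Length

We first show that, for a suitable rule, solution horizons always exist.

**Theorem 6.1.** For every $X$ and $\varepsilon>0$ there is an ε-rule such that, for every problem, $x(T)\to x(\infty)$ almost surely as $T\to\infty$ through the integers. Thus, along integer horizons, δ-solution horizons of every order exist almost surely, relative to the ε-optimal strategy $x(\infty)$.

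*Proof.* We may assume $X$ has more than one point. Let $(z_i)_{i\ge1}$ be dense in $X$, and put

$$d(x,y)=\sum_i2^{-i}|\rho(x,z_i)-\rho(y,z_i)|.$$

This is a continuous metric on a compact space, so it induces the product topology. Locating each of $\rho(x,z_1),\dots,\rho(x,z_J)$ to within $2^{-J}$ partitions $X$ into at most $2^{J^2}$ sets of diameter at most $2^{1-J}$. Lemma 3.1(i), with $J=\lfloor2^{n/2}\rfloor$, gives $\Lambda_\infty<\infty$. By Theorem 4.2(ii) and (2.1), some rule has $\sum_T\mathbb E\,d(x(T),x(\infty))<\infty$ for every problem. ∎

For lower bounds, we must realize test objectives as discounted costs. Put

$$\varepsilon_0=\frac{Be^{-r}}{40},\qquad\kappa=\frac{r-\gamma}{2r}\,e^{-(r-\gamma)}<1.$$

**Lemma 6.2.** Let $\varepsilon\le\varepsilon_0$ and $T\ge1$. If $f,g$ are test objectives with $\|f-g\|\le\kappa a(T)$, then some problem has $C_T=f$ and $C_\infty=g$.

*Proof.* Choose the epochs so that the decisions on which $f$ and $g$ depend are taken before time 1. Charge $e^rf(x)\le B/2$ at time 1. At time $T+1$, enter the positive part of $e^{r(T+1)}(g(x)-f(x))$ as a cost and its negative part as a revenue. Each is at most $\frac12Be^{\gamma(T+1)}$. Assumptions B and C follow. ∎

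Define the *minimax solution error* at horizon $T$ by

$$\mathcal E(T)=\inf_{\varepsilon\text{-rules}}\ \sup_{\text{problems}}\ \sup_{T'\ge T}\ \mathbb E\,d(x(T'),x(\infty)).$$

**Theorem 6.3.** Let $T\ge1$ and $a(T)\le\varepsilon\le\varepsilon_0$, and put $t=a(T)/\varepsilon$. Then

$$\frac\kappa K\,t\,\Lambda_{m(t)}\le\mathcal E(T)\le17\,t\,\Lambda_{m(t)}.$$

Moreover, for $0<\varepsilon\le\varepsilon_0$, there is a single ε-rule with $\mathbb E\,d(x(T),x(\infty))=O(a(T))$ uniformly over all problems if and only if $\Lambda_\infty<\infty$.

*Proof.* The upper bound follows from (2.1) and Theorem 5.5. For the lower bound, apply Theorem 5.4(i) with $\kappa t$ in place of $t$ and with $m=m(t)$. Then apply Lemma 6.2.

If a rule has error $O(a(T))$, the lower bound shows that $\Lambda_m$ is bounded. The converse is Theorem 4.2(ii). ∎

*Remark.* When $\Lambda_\infty=\infty$, the rule giving the upper bound is tuned to $T$, although it is used unchanged at all later horizons. The rule of Theorem 4.2(iii) needs no tuning and no knowledge of $B$ or $\gamma$. It loses only the logarithmic factor shown there.

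Now let $d=d_k$. Call $T\ge1$ an *a priori δ-solution horizon of order $k$ with risk β* for a rule if

$$\mathbb P\big(d_k(x(T'),x(\infty))>\delta\big)\le\beta$$

for every problem and every $T'\ge T$. Let $T^*$ be the infimum of such horizons over all ε-rules.

**Theorem 6.4.** There is a universal $\beta_0>0$ with the following property. If $0<\beta\le\beta_0$, $0<\varepsilon\le\varepsilon_0$ and $N(\delta)\ge2$, then

$$\frac1{r-\gamma}\ln\frac{\ln N(\delta)}{\beta\varepsilon}-K'\ \le\ T^*\ \le\ \frac1{r-\gamma}\ln\frac{\ln N(\delta/2)}{\beta\varepsilon}+K',$$

where $K'$ depends only on $r,\gamma,B$.

*Proof.* The space $X$ can be partitioned into at most $N(\delta/2)$ sets of $d_k$-diameter at most δ. Let $n_0\ge1$ be least with $2^{2^{n_0}}\ge N(\delta/2)$. Use the trivial partition before level $n_0$ and this partition from then on. This shows that $\Lambda_m(c_\delta)<L:=K\ln N(\delta/2)$ for all $m$.

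By Theorem 4.2(i) with $m$ large, any $T\ge1$ with $17La(T)\le\beta\varepsilon$ is a horizon with risk β for some rule. This gives the upper bound.

Conversely, let $T$ be a horizon with risk β, and put $t=\min\{1,\kappa a(T)/\varepsilon\}$. Theorem 5.4(ii) and Lemma 6.2 give $\min\{1,t\ln N(\delta)\}\le K_1\beta$, with $K_1$ universal. Take $\beta_0=1/(2K_1)$. Then $t\ln N(\delta)\le K_1\beta<\ln2$, so $t<1$. Hence

$$\kappa\,a(T)\ln N(\delta)\le K_1\beta\varepsilon,$$

which is the lower bound. ∎

*Remark.* When $N(\delta)\ge2$, rules need both tolerance and randomization to have a priori horizons of small risk. An exact rule is an ε-rule for every ε, and the lower bound tends to infinity as $\varepsilon\to0$. For a deterministic rule, the positive probability in Theorem 5.4(ii) must equal 1, however small $t$ is.

*Remark.* A procedure which is told the horizon and the bound (2.1) can simply stop updating once $2a(T)\le\varepsilon$. Such a procedure is not a rule, and the lower bounds of this section do not apply to it. Its answer is not determined by the infinite horizon objective, and it may jump under an arbitrarily small revision of the early costs.

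A rule treats truncation, forecast errors and errors in the interest rate alike, since each is an error in the objective. Against forecast errors, Theorem 5.4 limits every ε-optimal procedure, for $\varepsilon\le\varepsilon_0$. Indeed, on problems with fixed epochs and all costs paid at time 1, any procedure acts as a rule.

## 7. Application to Infinite Programs

Let each $Y_j$ be a compact subset of $\mathbb R^{n_j}$, with the Euclidean metric, scaled to have diameter at most 1. Consider the program

$$\min\sum_je^{-rj}c_j(y_j)\quad\text{subject to}\quad\sum_ja_{ij}(y_j)\ge b_i\ \ (i\ge1),\quad y_j\in Y_j.$$

Assume it is feasible and satisfies the continuity, summability and growth conditions of [12, section 8]. As shown there, it is then a problem in our sense.

Let $n=n_1+\dots+n_k$ and $\delta\le1$. For $d=d_k$, comparison of volumes gives $N(\delta/2)\le(6/\delta)^n$. So for β and ε as in Theorem 6.4, some ε-rule has the a priori δ-solution horizon

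$$\frac1{r-\gamma}\Big(\ln n+\ln\ln\frac6\delta+\ln\frac1{\beta\varepsilon}\Big)+K'$$

of order $k$ with risk β. This holds for integer and non-convex programs, with any number of optimal solutions.

If $X$ and the costs are convex, randomization can be removed from the bounds on expected distance. The mean $\mathbb Ex_f$ is feasible and ε-optimal. By Jensen's inequality, $d(\mathbb Ex_f,\mathbb Ex_g)\le\mathbb E\,d(x_f,x_g)$ for $d=\rho$ or $d=d_k$.

In the two examples below, $\varepsilon\le\varepsilon_0$ is fixed and $T\to\infty$. The symbol $\asymp$ means equality up to factors independent of $T$ and $m$. Lower bounds refer to all problems on $X$, whose costs need not be separable.

**Example 7.1.** Let $d=\rho$, and suppose $n_j=O(2^{bj})$ for some $b>0$. For $j\le J$, partition $Y_j$ into at most $(6\cdot4^{J-j})^{n_j}$ sets of diameter at most $4^{j-J}$. This partitions $X$ into $\exp O(2^{bJ})$ sets of diameter at most $3\cdot2^{-J}$. So Lemma 3.1(i) applies with $e_n=O(2^{-n/b})$.

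If $b<1$, and in particular if the stages have bounded size, then $\Lambda_\infty<\infty$. Entire strategies can then be made to converge at the rate $a(T)$.

Now let $n_j=\lceil2^{bj}\rceil$, let each $Y_j$ be a ball of diameter 1, and let $X=\prod_jY_j$. Under the product of the uniform measures, a closed set of diameter less than $2^{-J}/4$ has mass at most $2^{-n_J}$. So Lemma 3.1(ii) applies with $e_n$ of order $2^{-n/b}$. Consequently $\Lambda_m$ has order $1$, $m^{3/2}$ or $2^{m(1-1/b)}$, according as $b<1$, $b=1$ or $b>1$. Theorem 6.3 gives

$$\mathcal E(T)\asymp\begin{cases}e^{-(r-\gamma)T},&b<1,\\ T^{3/2}e^{-(r-\gamma)T},&b=1,\\ e^{-(r-\gamma)T/b},&b>1.\end{cases}$$

In the critical case $b=1$, the number of variables doubles at each stage, as on a binary scenario tree. Here $\ln N(\delta)$ has order $1/\delta$. Applying the known $N$-point bound to a δ-net gives only $\inf_\delta\{a(T)/\delta+\delta\}$, which has order $e^{-(r-\gamma)T/2}$.

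**Example 7.2.** Now let the first decision be a trajectory of bounded energy, described by its Fourier coefficients:

$$Y_1=\Big\{y\in\ell_2:\sum_ii^2y_i^2\le\tfrac14\Big\}.$$

Take $X=\prod_jY_j$ and $d=d_1$. As is classical, $\ln N(\delta)$ again has order $1/\delta$.

Talagrand's Ellipsoid Theorem [14, section 4.1] shows that an ellipsoid with semi-axes at most $1/i$ has an admissible sequence satisfying

$$\sup_x\sum_{n\ge0}\big(2^n\Delta(A_n(x))\big)^2\le K.$$

By Hölder's inequality, $\Lambda_m\le K(m+1)$.

For the reverse inequality, take $n\le m$ and let the block of coordinates $2^{n+1}\le i<2^{n+2}$ be uniform on the ball of radius $R_n=2^{-n-3}/\sqrt{m+1}$. Take the blocks independent and all other coordinates zero. This measure is supported in $Y_1$, and Lemma 3.1(ii) applies with $e_n=R_n/2$. It gives $\Lambda_m\ge(m+1)/K$. Hence

$$\mathcal E(T)\asymp T\,e^{-(r-\gamma)T}.$$

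This space and the critical space of Example 7.1 have metric entropy of the same order, yet their minimax solution errors differ by a factor of order $\sqrt T$.
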